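# A spectral threshold for the validity of adjusting for significantly imbalanced covariates in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of randomized trials often test each baseline covariate for balance and adjust for those that fail. The rule never looks at the outcomes, and its closest relatives are known to be harmless: with the fully interacted regression, adjusting for all covariates after one joint test gives conservative intervals and improves on the difference in means. We ask how much correlation among the covariates these two guarantees can tolerate when the tests select variables. For many covariates with small pairwise correlations, we derive the exact limiting worst-case coverage and efficiency from the randomization-based perspective. Both depend on the correlation matrix only through its largest eigenvalue $\lambda$. With critical value $c$ for the balance tests, the interval is valid for all outcomes if and only if $\lambda\le 1+1/\{2c\varphi(c)\}$, where $\varphi$ is the normal density. For 5% tests this threshold is 5.36. Beyond a second threshold, 6.58, the estimator can be less efficient than the difference in means, by a factor approaching 21. Under stronger correlation, the coverage can tend to zero and the variance can grow linearly in the number of covariates, even with equal arms and no treatment effect. Stepwise testing of conditional balance removes both thresholds under weak factor models.

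## 1. Introduction

### 1.1. Variable selection by preliminary tests of covariate balance

The baseline table of a randomized trial commonly reports a $p$-value for each covariate, and the significant covariates are then added to the regression. This practice has long been criticized as illogical and wasteful (Altman 1985; Senn 1994). Can it also produce too many false positives, or an estimator worse than no adjustment? If so, can we tell from the covariates alone?

The theory of a single preliminary test is reassuring. Permutt (1990) found the procedure conservative in a Gaussian model with one covariate. Zhao and Ding (2023) studied the rule that adjusts for all covariates if a Mahalanobis test rejects and for none otherwise. With the regression of Lin (2013), they showed without any outcome model that the interval overcovers and the estimator improves on the difference in means. They left the version with variable selection open. In a general setting, de Chaisemartin and D'Haultfœuille (2024) showed that inference is conservative conditional on passing a symmetric test of a true null hypothesis.

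The negative results are of a different kind. Mutz et al. (2019) argued under parametric models that selection by balance distorts confidence statements and is a poor way to choose covariates. Sarfati and Vilfort (2026) showed that adjusting for all the balance statistics removes such distortions. Berk et al. (2013) and Lu and Ding (2025) quantified the damage when the analyst selects covariates to maximize significance. Fisher (2020) showed that an analyst blinded to the outcomes can do similar damage by using prior knowledge of the outcome model. The analyst we study follows a prespecified rule and has no such knowledge. To our knowledge, no previous work determines when this analyst's interval undercovers, or by how much.

### 1.2. Our contributions

First, we show that selection by marginal tests is harmless for uncorrelated covariates, but that two correlated covariates suffice for undercoverage.

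Second, we give the exact limiting worst-case coverage and efficiency for many weakly correlated covariates. Each has a sharp threshold in the largest eigenvalue of the correlation matrix, which is known before randomization. This is our main result.

Third, we show that under a one-factor model the $t$-statistic can be of order $\sqrt J$ with $J$ covariates. No deliberate search over covariate subsets can achieve a larger order.

Fourth, we prove that stepwise tests of conditional balance restore both guarantees under weak factor models, whatever the largest eigenvalue.

### 1.3. Notation and definitions

Let $\epsilon$ be a standard normal variable with density $\varphi$, and let $\chi(t)=\mathbb P(|\epsilon|\le t)$. Let $\mathcal I(\cdot)$ be the indicator function, and let $\rightsquigarrow$ denote convergence in distribution. The norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm F}$ are the Euclidean, maximum and Frobenius norms.

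Fix a confidence level $1-\alpha$ and a level $p$ for the balance tests, both in $(0,1)$. Define $q$ and $c$ by $\chi(q)=1-\alpha$ and $\chi(c)=1-p$, and put
$$
d=2c\varphi(c),\qquad m=\mathbb E\{\epsilon^2\,\mathcal I(|\epsilon|>c)\}=p+d<1 .
$$
As in Zhao and Ding (2023), we compare efficiency by the probabilities that the limiting distributions assign to intervals centered at the truth. The regularity condition and all proofs are in the Supplementary Material.

## 2. Basic setting of the treatment-control trial

### 2.1. Potential outcomes and regression adjustment

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and a centered covariate vector $x_i\in\mathbb R^J$. The estimand $\tau$ is the average of the individual effects $Y_i(1)-Y_i(0)$. A simple random sample of $N_1$ units receives treatment, indicated by $Z_i=1$, and we observe $Y_i=Y_i(Z_i)$.

For $S\subseteq\{1,\dots,J\}$, let $\hat\tau_S$ be the coefficient of $Z_i$ in the least squares fit of $Y_i$ on $(1,Z_i,x_{iS},Z_ix_{iS})$. Let $\hat{\rm se}_S$ be its Eicker–Huber–White standard error, and let ${\rm CI}_S=[\hat\tau_S\pm q\,\hat{\rm se}_S]$.

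The empty set gives the difference in means, and the full set gives Lin's estimator. Write $v_{\rm N}$ and $v_{\rm L}$ for their asymptotic variances after scaling by $\sqrt N$. Then $R^2=1-v_{\rm L}/v_{\rm N}$ is the share of variance explained by the covariates.

### 2.2. Preliminary-test procedure with variable selection

Let $t_j$ be the two-sample $t$-statistic of covariate $j$. The procedure selects $\hat S=\{j:|t_j|>c\}$ and reports
$$
\hat\tau_{\rm pt}=\hat\tau_{\hat S},\qquad {\rm CI}_{\rm pt}={\rm CI}_{\hat S}.
$$
We always let $N\to\infty$ first, with $J$ fixed. Statements with $J\to\infty$ concern the resulting limits. None of the failures below is therefore caused by overfitting the regression.

## 3. Preliminary tests based on marginal $t$-statistics

### 3.1. Sampling distribution of the point estimator

Let $\Sigma$ be the limiting correlation matrix of the covariates, and let $D\sim\mathcal N(0,\Sigma)$ be independent of $\epsilon$. The balance statistics and the standardized error of the difference in means converge jointly to $D$ and
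$$
W=(1-R^2)^{1/2}\epsilon+\beta^{\rm T}D,\qquad \beta^{\rm T}\Sigma\beta=R^2,
$$
for a vector $\beta$ determined by the population. For each fixed set $S$, define
$$
W_S=W-\mathbb E(W\mid D_S),\qquad s_S^2={\rm var}(W_S).
$$
Write $W_{S^*}$ and $s_{S^*}$ for their values at the random set $S^*=\{j:|D_j|>c\}$.

**Proposition 1.** As $N\to\infty$, we have $(N/v_{\rm N})^{1/2}(\hat\tau_{\rm pt}-\tau)\rightsquigarrow W_{S^*}$ and
$$
\lim_{N\to\infty}\mathbb P(\tau\in{\rm CI}_{\rm pt})\ \ge\ \mathbb P(|W_{S^*}|\le q\,s_{S^*}),
$$
with equality under constant treatment effects. Every nonsingular correlation matrix $\Sigma$ and every $\beta$ with $\beta^{\rm T}\Sigma\beta<1$ arise from a trial with equal arms and no effect on any unit.

For $r\in(0,1)$ and $t>0$, define
$$
C(\Sigma,r)=\inf_{\beta^{\rm T}\Sigma\beta\le r}\mathbb P(|W_{S^*}|\le q\,s_{S^*}),\qquad
Q_t(\Sigma,r)=\inf_{\beta^{\rm T}\Sigma\beta\le r}\mathbb P(|W_{S^*}|\le t).
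$$
By Proposition 1, $C(\Sigma,r)$ is the worst asymptotic coverage over all populations with correlation matrix $\Sigma$ and $R^2\le r$. This includes heterogeneous effects and unequal arms. The estimator is at least as efficient as the difference in means in all these populations exactly when $Q_t(\Sigma,r)\ge\chi(t)$ for all $t$.

**Proposition 2.**

(i) If $\Sigma=I$, then $C(\Sigma,r)=1-\alpha$ and $Q_t(\Sigma,r)=\chi(t)$ for all $J$, $r$ and $t$.

(ii) For every $\alpha$ and $p$, there are a $2\times2$ correlation matrix $\Sigma$ and an $r<1$ with $C(\Sigma,r)<1-\alpha$.

Proposition 2 shows that the conservativeness found by Permutt (1990) extends to any number of uncorrelated covariates, but not to correlated ones.

### 3.2. Sharp thresholds for coverage and efficiency

Consider a sequence of correlation matrices indexed by $J$, and let $\delta=\max_j\sum_{k\ne j}\Sigma_{jk}^2$.

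**Condition 1.** As $J\to\infty$, (i) the smallest eigenvalue of $\Sigma$ stays bounded away from zero and the largest converges to $\lambda<\infty$; and (ii) $\delta\,(1+\|\Sigma-I\|_{\rm F}^2)\log J\to0$.

Part (ii) holds if the pairwise correlations are uniformly $O(J^{-b})$ for some $b>3/4$, whatever their signs or pattern. A basic example of Condition 1 is a common correlation $(\lambda-1)/(J-1)$.

For $x>0$ and $\pi\in(0,1)$, let
$$
f(x)=1+\frac{m\,x\{(d-p)(x-1)-1\}}{\{1+p(x-1)\}^2},\qquad g_\pi(x)=\frac{1-\pi}{1+\pi(x-1)} .
$$
Since $m=p+d$, these functions satisfy
$$
f(x)-g_p(x)=\frac{d\,x\{d(x-1)-1\}}{\{1+p(x-1)\}^2}. \tag{1}
$$
Put $V_1=1-r+rf(\lambda)$ and $V_0=1-r+rg_p(\lambda)$.

**Theorem 1.** Under Condition 1, for every $r\in(0,1)$ and $t>0$,
$$
C(\Sigma,r)\to\chi\big(q\min\{1,(V_0/V_1)^{1/2}\}\big),\qquad
Q_t(\Sigma,r)\to\chi\big(t\min\{1,V_1^{-1/2}\}\big).
$$
In particular:

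(i) the limiting worst-case coverage is $1-\alpha$ if and only if $\lambda\le1+1/d$;

(ii) in the limit, $\hat\tau_{\rm pt}$ is at least as efficient as the difference in means for all outcomes if and only if $(d-p)(\lambda-1)\le1$.

If $\lambda>1$ and $\beta$ is a leading eigenvector of $\Sigma$ with $R^2=r$, then $W_{S^*}\rightsquigarrow\mathcal N(0,V_1)$ and $s^2_{S^*}\to V_0$ in probability.

The thresholds in Theorem 1 depend on neither $\alpha$ nor $r$. Beyond them, the least favorable outcome is an ordinary one, which depends on the covariates through their first principal component. For this outcome, $V_1$ is the true variance and $V_0$ is the variance that the regression reports under constant effects, both relative to $v_{\rm N}$.

Intuitively, the procedure overadjusts. A chance imbalance in a common factor shifts every $D_j$ by a small amount. Among the selected covariates the average shift is $m/p$ times as large, because the shift moves statistics into one tail of the rejection region and out of the other. This is a form of the winner's curse. The regression treats the selected covariates as a prespecified set of proxies for the factor, so for large $\lambda$ it subtracts about $m/p$ times the factor's imbalance. The error left over is $1-m/p=-d/p$ times the original one, in agreement with $f(\infty)=(d/p)^2$. For 5% tests, $d/p=4.58$.

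### 3.3. Strongly correlated covariates

We next let the correlations stay fixed as $J$ grows.

**Theorem 2.** Fix $R^2\in(0,1)$ and let $J\to\infty$.

(i) Suppose that all pairwise correlations equal $\rho\in(0,1)$ and all entries of $\beta$ are equal. Then $\mathbb P(|W_{S^*}|\le q\,s_{S^*})$ has a limit strictly below $1-\alpha$. This limit tends to zero as $R^2\to1$.

(ii) Suppose that $\Sigma_{jk}=\ell_j\ell_k$ for $j\ne k$, where the $\ell_j$ take two distinct fixed values in $(0,1)$, each for half of the covariates. There is a choice of $\beta$ for which $J^{-1/2}W_{S^*}$ converges in distribution to an almost surely nonzero limit. Consequently,
$$
\mathbb P(|W_{S^*}|\le q\,s_{S^*})\to0,\qquad \liminf_{J\to\infty}J^{-1}{\rm var}(W_{S^*})>0 .
$$

The orders in Theorem 2(ii) are the largest possible. The Cauchy–Schwarz inequality gives the Scheffé-type bound
$$
\max_S W_S^2\le\max_S W_S^2/s_S^2\le\epsilon^2+D^{\rm T}\Sigma^{-1}D,
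$$
whose right side has mean $J+1$; see Berk et al. (2013) and Lu and Ding (2025). A prespecified balance rule can thus do damage of the same order as an exhaustive search for significance, however small $R^2$ is.

Under constant effects, the analysis of covariance without interactions has the same limits as Lin's regression. All the negative results of this section therefore apply to it too.

## 4. Stepwise tests of conditional balance

The intuition after Theorem 1 suggests testing each covariate after removing the imbalance explained by the other selected covariates. Let $\hat\tau_{x,S}$ be the difference in means of the covariates in $S$, and let
$$
M_S=\hat\tau_{x,S}^{\rm T}\,{\rm cov}(\hat\tau_{x,S})^{-1}\hat\tau_{x,S},\qquad M_\emptyset=0 .
$$
Call $S$ *stable* if
$$
M_S-M_{S\setminus\{j\}}\ge c^2\ \text{ for all } j\in S,\qquad M_{S\cup\{j\}}-M_S\le c^2\ \text{ for all } j\notin S .
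$$
Stepwise selection adds or deletes one violating covariate at a time. Each step increases $M_S-c^2|S|$, so the search ends at a stable set. There may be several stable sets, and Theorem 3 below covers all of them at once.

**Condition 2.** For $j\ne k$, $\Sigma_{jk}=\ell_j^{\rm T}\ell_k/J$, where $K$ is fixed and the vectors $\ell_j\in\mathbb R^K$ are bounded uniformly in $j$ and $J$.

**Theorem 3.** Under Condition 2, for every $r\in(0,1)$ and $t>0$,
$$
\liminf_{J\to\infty}\ \inf\ \lim_{N\to\infty}\mathbb P(\tau\in{\rm CI}_S\text{ for all stable }S)\ge1-\alpha,
$$
$$
\liminf_{J\to\infty}\ \inf\ \lim_{N\to\infty}\mathbb P\{(N/v_{\rm N})^{1/2}|\hat\tau_S-\tau|\le t\text{ for all stable }S\}\ge\chi(t),
$$
where the infima are over populations with correlation matrix $\Sigma$ and $R^2\le r$. If the largest eigenvalue tends to $\lambda>1$ and $\beta$ is a leading eigenvector with $R^2=r$, then the standardized error at any stable set has limit $\mathcal N\{0,\,1-r+rg_m(\lambda)\}$.

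The proofs show how the two procedures differ. Let $h(y)=y\,\mathcal I(|y|>c)$, applied to vectors coordinatewise. Both errors are asymptotically equal to
$$
W-h(D)^{\rm T}\{I+\pi(\Sigma-I)\}^{-1}\Sigma\beta .
$$
Marginal tests give $\pi=p$, the share of covariates selected. Stepwise tests give $\pi=m$, the share of the total squared imbalance that these covariates carry.

## 5. Numerical illustration and recommendation

Tables 1 and 2 evaluate the limiting formulas; they are not simulations. At $\lambda=10$ in Table 2, the regression reports a 17% reduction in variance when the variance has increased by 41%.

**Table 1.** Thresholds in Theorem 1.

| Test level $p$ | Coverage: $1+1/d$ | Efficiency: $1+1/(d-p)$ | $\sup_{\lambda,r}V_1=(d/p)^2$ |
|---|---|---|---|
| 0.01 | 14.42 | 16.51 | 55.5 |
| 0.05 | 5.36 | 6.58 | 21.0 |
| 0.10 | 3.95 | 5.18 | 11.5 |
| 0.20 | 3.22 | 5.00 | 5.1 |

**Table 2.** Limits for $\beta$ a leading eigenvector, with constant effects, $R^2=0.5$ and $p=\alpha=0.05$. The difference in means has variance 1, and full adjustment has variance 0.5.

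| $\lambda$ | Reported variance | True variance, marginal | Coverage, marginal | True variance, stepwise |
|---|---|---|---|---|
| 3 | 0.93 | 0.78 | 96.8% | 0.73 |
| 10 | 0.83 | 1.41 | 86.7% | 0.60 |
| 20 | 0.74 | 2.76 | 69.1% | 0.56 |

These results strengthen the recommendation of Zhao and Ding (2023) to adjust for all covariates when the sample size allows. With Lin's regression, a joint preliminary test only loses efficiency, whereas variable selection can also lose validity. If balance must guide the selection, Proposition 2(i) shows that orthogonalizing the covariates before testing and adjusting is safe for every $J$ and $\Sigma$.

## 6. Discussion

### 6.1. Scope of the thresholds

Theorem 1 concerns many covariates with small pairwise correlations. Some such restriction is necessary, because the example in Proposition 2(ii) has largest eigenvalue below 2. We have not characterized validity for a general $\Sigma$ of fixed dimension. Theorem 3 likewise makes no claim outside weak factor models.

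### 6.2. High-dimensional covariates

Zhao and Ding (2023) conjectured that variable selection may help when full adjustment overfits. Our limits describe $N$ much larger than $J$, so they do not settle that conjecture. They identify a cost of marginal selection that can grow with $J$ and does not vanish with $N$. Weighing it against overfitting when $J$ is proportional to $N$ remains open.

## References

Altman, D. G. (1985). Comparability of randomised groups. *The Statistician* 34, 125–136.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

de Chaisemartin, C. and D'Haultfœuille, X. (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? Preprint.

Fisher, A. (2020). Treatment effect bias from sample snooping: blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.

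Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Lu, X. and Ding, P. (2025). Rerandomization for covariate balance mitigates $p$-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.

Mutz, D. C., Pemantle, R. and Pham, P. (2019). The perils of balance testing in experimental design: messy analyses of clean data. *The American Statistician* 73, 32–42.

Permutt, T. (1990). Testing for imbalance of covariates in controlled experiments. *Statistics in Medicine* 9, 1455–1462.

Sarfati, R. and Vilfort, V. (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

Senn, S. (1994). Testing for baseline balance in clinical trials. *Statistics in Medicine* 13, 1715–1726.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

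Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.

---

# Supplementary Material

Section S1 gives the regularity condition and further notation. Section S2 gives the lemmas. Sections S3 and S4 prove the results on marginal and stepwise tests, respectively.

## S1. Notation and regularity conditions

All limits in $N$ assume the following condition.

**Condition S1.** As $N\to\infty$, the ratio $N_1/N$ converges to a limit in $(0,1)$. The finite population means and covariances of $(Y_i(0),Y_i(1),x_i)$ converge, and the fourth moments are bounded. The covariance matrix of $x_i$ and its limit are nonsingular, and $v_{\rm L}>0$.

Lemmas S3 and S4 and the proofs of Theorems 1 and 3 concern an arbitrary sequence $\beta=\beta_J$ with $R^2\le r<1$. Their conclusions are therefore uniform in $\beta$. Write
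$$
A=\Sigma-I,\qquad \gamma=\Sigma\beta,\qquad a=\Sigma^{1/2}\beta,\qquad u_\pi=(I+\pi A)^{-1}\gamma .
$$
Under Condition 1 these vectors have bounded norms, with $\|a\|^2=R^2$.

Let $P_S$ be the diagonal projection onto the coordinates in $S$. Let $G_S$ be $\Sigma_{SS}^{-1}$ padded with zeros to size $J\times J$. Under Condition 1 its operator norm is bounded uniformly in $S$ and $J$. We have
$$
W_S=W-\gamma^{\rm T}G_SD,\qquad s_S^2=1-\gamma^{\rm T}G_S\gamma\ge1-r .
$$

## S2. Lemmas

### S2.1. Gaussian inequalities

The first two lemmas are classical.

**Lemma S1** (Šidák 1967). If $(X_0,\dots,X_k)$ is a centered normal vector and $t_0,\dots,t_k>0$, then
$$
\mathbb P(|X_0|\le t_0\mid |X_1|\le t_1,\dots,|X_k|\le t_k)\ge\mathbb P(|X_0|\le t_0).
$$

**Lemma S2.** Let $(X,Y)$ be standard bivariate normal with correlation $\rho$, and let $F(X)$ and $G(Y)$ be square integrable. Then $|{\rm cov}\{F(X),G(Y)\}|\le|\rho|\,{\rm sd}\{F(X)\}\,{\rm sd}\{G(Y)\}$. If $\mathbb E\{XF(X)\}=0$, the bound holds with $\rho^2$ in place of $|\rho|$.

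Lemma S2 follows from the Hermite expansion, whose $n$th term contributes a factor $\rho^n$ to the covariance. It implies
$$
{\rm var}\Big\{\sum_jF_j(D_j)\Big\}\le\kappa\sum_j{\rm var}\{F_j(D_j)\}, \tag{S1}
$$
with $\kappa=\max_j\sum_k|\Sigma_{jk}|$ in general, and with $\kappa=1+\delta$ if all the $F_j$ are even.

### S2.2. Linearization of the selected regression

**Lemma S3.** Assume Condition 1 and write $u=u_p$. Then
$$
W_{S^*}=W-u^{\rm T}h(D)+o_{\mathbb P}(1),\qquad
s_{S^*}^2=1-p^2u^{\rm T}Au-\sum_ju_j^2\,\mathcal I(|D_j|>c)+o_{\mathbb P}(1).
$$

*Proof.* Put $z_S=(P_S-pI)u$, so that $\gamma=u+AP_Su-Az_S$. Since $G_S(u+AP_Su)=G_S\Sigma P_Su=P_Su$, we have
$$
G_S\gamma=P_Su-G_SAz_S . \tag{S2}
$$
Also, $\gamma^{\rm T}P_Su=u^{\rm T}P_Su+p^2u^{\rm T}Au+p\,u^{\rm T}Az_S$. Hence, uniformly in $S$,
$$
s_S^2=1-p^2u^{\rm T}Au-u^{\rm T}P_Su+O(\|Az_S\|). \tag{S3}
$$
The $j$th entry of $z_{S^*}$ is a centered even function of $D_j$. Applying (S1) to each entry of $Az_{S^*}$ gives
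$$
\mathbb E\|Az_{S^*}\|^2\le(1+\delta)\sum_{j,k}A_{kj}^2u_j^2=O(\delta). \tag{S4}
$$
This proves the second claim.

By (S2), the first claim is that $y^{\rm T}D=o_{\mathbb P}(1)$ for $y=G_{S^*}Az_{S^*}$. We use the fact that $y$ depends on $D$ only through the absolute values $|D_j|$. Let
$$
T=y^{\rm T}D\Big/\Big(\sum_jy_j^2D_j^2\Big)^{1/2},
$$
with $0/0=0$. Let $\mathbb E_0$ denote expectation when the same function $T$ is evaluated at $D\sim\mathcal N(0,I)$. Under that law, the signs of the $D_j$ are independent and uniform given the absolute values. Thus $\mathbb E_0e^{tT}\le e^{t^2/2}$ for all $t$, and
$$
\mathbb E_0e^{T^2/4}=\mathbb E_0e^{\epsilon T/\sqrt2}\le\mathbb Ee^{\epsilon^2/4}=\sqrt2 .
$$
The Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is
$$
{\rm KL}=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)=O(\|A\|_{\rm F}^2),
$$
where the $\lambda_j$ are the eigenvalues of $\Sigma$. The Donsker–Varadhan inequality $\mathbb E(T^2/4)\le{\rm KL}+\log\mathbb E_0e^{T^2/4}$ then gives $\mathbb ET^2=O(1+\|A\|_{\rm F}^2)$. By (S4) and Condition 1(ii),
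$$
(y^{\rm T}D)^2\le T^2\,\|y\|^2\max_jD_j^2=O_{\mathbb P}\{(1+\|A\|_{\rm F}^2)\,\delta\log J\}=o_{\mathbb P}(1).\qquad\square
$$

### S2.3. Distribution of the linearized error

The linearized error need not be asymptotically normal, because a few covariates may be strongly prognostic. To separate them out, let $\eta=\delta+1/J$ and $H=\{j:a_j^2>\eta^{1/2}\}$, so that $|H|\le\eta^{-1/2}$. Write $a_H=P_Ha$ and $\tilde a=a-a_H$, and define
$$
v_p=1-R^2+\tilde a^{\rm T}f(\Sigma)\tilde a,\qquad
v_m=1-R^2+\tilde a^{\rm T}g_m(\Sigma)\tilde a,\qquad
v_0=1-R^2+\tilde a^{\rm T}g_p(\Sigma)\tilde a .
$$

**Lemma S4.** Assume Condition 1. Let $\pi\in\{p,m\}$ and $X=W-u_\pi^{\rm T}h(D)+o_{\mathbb P}(1)$. Then, for every $t>0$,
$$
\mathbb P(|X|\le t)\ge\chi\{t(\|a_H\|^2+v_\pi)^{-1/2}\}+o(1),
$$
$$
\mathbb P(|X|\le q\,s_{S^*})\ge\chi\big(q\min\{1,(v_0/v_\pi)^{1/2}\}\big)+o(1).
$$
If $H$ is empty for all large $J$, then $v_\pi^{-1/2}X\rightsquigarrow\mathcal N(0,1)$ and $s_{S^*}^2=v_0+o_{\mathbb P}(1)$.

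*Proof. Step 1: functions of $\Sigma$.* Let $F$ be smooth on $(0,\infty)$. Then $F(\Sigma)-F(1)I=A\tilde F(\Sigma)$, where $\tilde F(x)=\{F(x)-F(1)\}/(x-1)$, extended by continuity at 1, is bounded on the spectrum. The rows of $A$ have norm at most $\eta^{1/2}$. Every row and column of the symmetric matrix $F(\Sigma)-F(1)I$ therefore has norm $O(\eta^{1/2})$, so
$$
\|F(\Sigma)a-F(1)a\|_\infty=O(\eta^{1/2}),\qquad
\|F(\Sigma)a_H-F(1)a_H\|=O\{(|H|\eta)^{1/2}\}.
$$
Since $|H|\eta\to0$, it follows that
$$
\begin{aligned}
&\|P_HF(\Sigma)a-F(1)a_H\|\to0,\\
&\|P_{H^c}F(\Sigma)a-F(\Sigma)\tilde a\|\to0,\qquad \|P_{H^c}F(\Sigma)a\|_\infty\to0 .
\end{aligned}\tag{S5}
$$

*Step 2: coupling with independent variables.* Let $\xi=\Sigma^{-1/2}D\sim\mathcal N(0,I)$ and $\psi(y)=h(y)-my$. Then $\psi(\epsilon)$ has mean zero and variance $m(1-m)$, and is uncorrelated with $\epsilon$. The correlation of $D_j$ and $\xi_k$ is $(\Sigma^{1/2})_{jk}$.

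Consider the covariance matrix of $\psi(D)-\psi(\xi)$. By Lemma S2, its off-diagonal entries are at most $A_{jk}^2+2(\Sigma^{1/2})_{jk}^2$ in absolute value. By Step 1, these sum to $O(\eta)$ in each row. Its diagonal entries tend to zero uniformly, because $(\Sigma^{1/2})_{jj}\to1$ uniformly. Its operator norm thus tends to zero, and
$$
u_\pi^{\rm T}\psi(D)=u_\pi^{\rm T}\psi(\xi)+o_{\mathbb P}(1).
$$
Likewise, $\mathbb E|\mathcal I(|D_j|>c)-\mathcal I(|\xi_j|>c)|\to0$ uniformly in $j$. We may therefore replace $D_j$ by $\xi_j$ in the expansion of $s_{S^*}^2$ in Lemma S3.

*Step 3: normal approximation.* Let
$$
F_1(x)=1-\frac{mx}{1+\pi(x-1)},\qquad F_2(x)=\frac{x^{1/2}}{1+\pi(x-1)} .
$$
Then $u_\pi=F_2(\Sigma)a$, and Step 2 gives
$$
X=(1-R^2)^{1/2}\epsilon+\sum_j\big[\{F_1(\Sigma)a\}_j\,\xi_j-\{F_2(\Sigma)a\}_j\,\psi(\xi_j)\big]+o_{\mathbb P}(1).
$$
The summands are independent and centered. By (S5), the sum over $H$ equals $\sum_{j\in H}a_j\{\xi_j-h(\xi_j)\}+o_{\mathbb P}(1)$. The sum over $H^c$ has uniformly small coefficients and variance
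$$
\tilde a^{\rm T}\{F_1^2+m(1-m)F_2^2\}(\Sigma)\,\tilde a+o(1).
$$
The nonnegative function in braces is
$$
1-\frac{2mx}{1+\pi(x-1)}+\frac{mx\{1+m(x-1)\}}{\{1+\pi(x-1)\}^2},
$$
which equals $f(x)$ for $\pi=p$ and $g_m(x)$ for $\pi=m$. Lyapunov's theorem yields
$$
X=\sum_{j\in H}a_j\xi_j\,\mathcal I(|\xi_j|\le c)+v_\pi^{1/2}\epsilon_J+o_{\mathbb P}(1), \tag{S6}
$$
where $\epsilon_J\rightsquigarrow\mathcal N(0,1)$ is independent of $(\xi_j)_{j\in H}$.

For the expansion of $s_{S^*}^2$, take $\pi=p$ in $F_2$. By (S5) and Chebyshev's inequality, the sum over $H^c$ in that expansion equals $p\,\tilde a^{\rm T}F_2(\Sigma)^2\tilde a+o_{\mathbb P}(1)$. Step 1 also gives $u_p^{\rm T}Au_p=\tilde a^{\rm T}AF_2(\Sigma)^2\tilde a+o(1)$. Now use
$$
1=1-R^2+\|a_H\|^2+\|\tilde a\|^2,\qquad 1-\{p+p^2(x-1)\}F_2(x)^2=g_p(x)
$$
to obtain
$$
s_{S^*}^2=\sum_{j\in H}a_j^2\,\mathcal I(|\xi_j|\le c)+v_0+o_{\mathbb P}(1). \tag{S7}
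$$
Equations (S6) and (S7) prove the claim for empty $H$.

*Step 4: the strong covariates.* Both $v_\pi$ and $v_0$ are bounded and at least $1-r$, and the distribution function of $\epsilon_J$ converges uniformly. Dropping the remainders and making $\epsilon_J$ exactly normal therefore changes the two probabilities by $o(1)$.

Condition on the set of $j\in H$ with $|\xi_j|\le c$, and let $\sigma^2\le\|a_H\|^2$ be the sum of $a_j^2$ over that set. By Lemma S1, the two conditional probabilities are at least
$$
\chi\{t(\sigma^2+v_\pi)^{-1/2}\}\qquad\text{and}\qquad\chi\{q(\sigma^2+v_0)^{1/2}(\sigma^2+v_\pi)^{-1/2}\}.
$$
Since $(\sigma^2+v_0)/(\sigma^2+v_\pi)\ge\min(1,v_0/v_\pi)$, the bounds follow. $\square$

### S2.4. A uniform local expansion

Under Condition 2, let $\Lambda$ be the $J\times K$ matrix with rows $\ell_j^{\rm T}/\sqrt J$. For $B>0$ and a positive sequence $\zeta=O(1/J)$, let $\mathcal Y_B$ be the set of $y\in\mathbb R^J$ such that $\|y-\Lambda\theta\|_\infty\le\zeta$ for some $\theta$ with $\|\theta\|\le B$.

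**Lemma S5.** Under Condition 2, for fixed $B$ and deterministic $w\in\mathbb R^J$ of bounded norm,
$$
\sup_{y\in\mathcal Y_B}\big|w^{\rm T}\{h(D-y)-h(D)+my\}\big|=o_{\mathbb P}(1).
$$

*Proof.* First take a deterministic $y$ with $\|y\|_\infty=O(J^{-1/2})$. Since $\mathbb Eh(D_j-y_j)=-my_j+O(y_j^2)$, the expression inside the absolute value has mean $O(J^{-1/2})$. Its variance tends to zero by (S1), because $\kappa$ is bounded and $\max_j\mathbb E\{h(D_j-y_j)-h(D_j)\}^2\to0$.

For uniformity, split $w$ into positive and negative parts, so that we may assume $w\ge0$. Fix $\varepsilon>0$. For large $J$, a finite net of the ball $\|\theta\|\le B$ covers $\mathcal Y_B$ by coordinatewise brackets $[y^-,y^+]$ with
$$
\|y^+-y^-\|_\infty\le\varepsilon J^{-1/2},\qquad \|y^\pm\|_\infty=O(J^{-1/2}).
$$
The number of brackets does not depend on $J$. Because $h$ is nondecreasing, the supremum over a bracket is at most the larger of the two endpoint values plus $m\,w^{\rm T}(y^+-y^-)\le\varepsilon\|w\|$. Let $J\to\infty$ and then $\varepsilon\to0$. $\square$

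## S3. Proofs of the results on marginal tests

### S3.1. A fixed number of covariates

*Proof of Proposition 1.* We use the following standard facts, valid under Condition S1 for each $S$ (Lin 2013; see Zhao and Ding 2023, Section 5.1 and Lemma S1).

- The vector $\sqrt N(\hat\tau_\emptyset-\tau,\hat\tau_x)$ is asymptotically normal, where $\hat\tau_x$ is the difference in means of all covariates. The covariance of $\hat\tau_x$ is proportional to that of the $x_i$.
- The estimator $\hat\tau_S$ equals $\hat\tau_\emptyset$ minus a linear combination of $\hat\tau_{x,S}$. The coefficients converge in probability to the regression coefficients under the normal limit.
- $N\hat{\rm se}_S^2/v_{\rm N}\to s_S^2+\Delta_S$ in probability, where $\Delta_S\ge0$, and $\Delta_S=0$ under constant effects.

The within-arm sample variances are also consistent. Hence the $t_j$, the standardized errors of the $\hat\tau_S$, and the $M_S$ converge jointly to the $D_j$, the $W_S$, and the $D^{\rm T}G_SD$. The selection boundaries have probability zero. The continuous mapping theorem gives the limit $W_{S^*}$ and the limiting coverage
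$$
\mathbb P\{W_{S^*}^2\le q^2(s_{S^*}^2+\Delta_{S^*})\}.
$$

For the last claim, let $(Y_i(0),x_i)$ be independent copies of $(W,D)$, center the covariates, and set $Y_i(1)=Y_i(0)$. Almost every realization satisfies Condition S1. The covariance of $(\hat\tau_\emptyset,\hat\tau_x)$ is then proportional to that of $(Y_i(0),x_i)$, so the realization yields the given $(\Sigma,\beta)$. $\square$

*Proof of Proposition 2.* (i) Here $W_S=(1-R^2)^{1/2}\epsilon+\sum_{j\notin S}\beta_jD_j$, and $D_S$ is independent of $(W_S,D_{S^c})$. Lemma S1 gives $\mathbb P(|W_S|\le t\mid S^*=S)\ge\chi(t/s_S)$ for all $t$. Since $s_S\le1$, both lower bounds follow. They are attained at $\beta=0$.

(ii) Let $U_1,U_2$ be independent standard normal variables, and set
$$
D_1=U_1\cos\vartheta+U_2\sin\vartheta,\qquad D_2=U_1\cos\vartheta-U_2\sin\vartheta,\qquad W=(1-R^2)^{1/2}\epsilon+RU_2 .
$$
The variable $T=U_2\cos\vartheta-U_1\sin\vartheta$ is independent of $D_1$, and $D_2=D_1\cos2\vartheta-T\sin2\vartheta$.

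As $R\to1$, the ratio $W_S/s_S$ tends to $U_2$ for $S=\emptyset$ and to $T$ for $S=\{1\}$. The case $S=\{2\}$ is symmetric, and the ratio equals $\epsilon$ for $S=\{1,2\}$. With $F(y)=\mathcal I(|y|>q)-\alpha$, the noncoverage probability minus $\alpha$ thus tends to
$$
\mathbb E\{F(U_2)\,\mathcal I(S^*=\emptyset)\}+2\,\mathbb E\{F(T)\,\mathcal I(S^*=\{1\})\}. \tag{S8}
$$
The first event is $|U_1|\cos\vartheta\le c-|U_2|\sin\vartheta$. The second is $|D_1|>c\ge|D_1\cos2\vartheta-T\sin2\vartheta|$. As $\vartheta\downarrow0$,
$$
\mathbb P(S^*=\emptyset\mid U_2)=1-p-2\varphi(c)\vartheta|U_2|+o(\vartheta),\qquad
\mathbb P(S^*=\{1\}\mid T)=2\varphi(c)\vartheta|T|+o(\vartheta).
$$
The remainders are dominated by multiples of $\vartheta(1+|U_2|)$ and $\vartheta(1+|T|)$. Since $\mathbb EF(\epsilon)=0$, expression (S8) equals
$$
2\varphi(c)\,\vartheta\,{\rm cov}\{\mathcal I(|\epsilon|>q),|\epsilon|\}+o(\vartheta).
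$$
This is positive for small $\vartheta$. Fix such a $\vartheta$ and take $R$ close to 1. $\square$

### S3.2. Many weakly correlated covariates

*Proof of Theorem 1.* By (1) and the definition of $f$, each of $f-1$ and $f-g_p$ is a positive multiple of
$$
\frac{x}{1+p(x-1)}\cdot\frac{k(x-1)-1}{1+p(x-1)},
$$
with $k=d-p$ and $k=d$, respectively. The first factor is positive and increasing. The second is increasing because $k+p>0$. The positive parts $(f-1)_+$ and $(f-g_p)_+$ are thus nondecreasing. Also, $g_p$ is decreasing.

With $\tilde r=\|\tilde a\|^2\le R^2\le r$, it follows that
$$
\|a_H\|^2+v_p=1+\tilde a^{\rm T}\{f(\Sigma)-I\}\tilde a\le\max(1,V_1)+o(1),
$$
$$
\frac{v_p}{v_0}\le1+\frac{\tilde r\,\{f(\lambda)-g_p(\lambda)\}_+}{1-r+\tilde r\,g_p(\lambda)}+o(1)\le\max(1,V_1/V_0)+o(1).
$$
Lemmas S3 and S4 now show that the stated limits are asymptotic lower bounds for $C(\Sigma,r)$ and $Q_t(\Sigma,r)$.

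It remains to attain them. The choice $\beta=0$ gives the probabilities $1-\alpha$ and $\chi(t)$. This suffices when $\lambda=1$, since then $V_1<V_0<1$.

If $\lambda>1$, let $\beta$ be an eigenvector for the largest eigenvalue $\lambda_{\max}$, with $R^2=r$. Then $a=Aa/(\lambda_{\max}-1)$ has entries of order $\eta^{1/2}$, so $H$ is eventually empty. Hence $v_p\to V_1$ and $v_0\to V_0$. Lemma S4 gives the last assertion of the theorem, and with it the limiting probabilities $\chi\{q(V_0/V_1)^{1/2}\}$ and $\chi(tV_1^{-1/2})$. Each lower bound is attained by one of these two choices of $\beta$.

Finally, $V_1\le V_0$ if and only if $d(\lambda-1)\le1$, and $V_1\le1$ if and only if $(d-p)(\lambda-1)\le1$. $\square$

### S3.3. Many strongly correlated covariates

*Proof of Theorem 2.* For a covariate with loading $\ell$, write $X_j=D_j/\ell=U+\omega\xi_j$. Here $\omega^2=(1-\ell^2)/\ell^2$, and $U,\xi_1,\xi_2,\dots$ are independent standard normal variables. Define
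$$
p_\ell(y)=\mathbb P(|D_j|>c\mid U=y)>0,\qquad \mu_\ell(y)=\mathbb E(X_j\mid|D_j|>c,\,U=y).
$$
The conditional laws defining $\mu_\ell$ form an exponential family with natural parameter $y/\omega^2$. Hence $\mu_\ell$ is real analytic, with
$$
\mu_\ell'(0)=\mathbb E\{\epsilon^2\mid|\epsilon|>c(1-\ell^2)^{-1/2}\}.
$$
This derivative exceeds 1 and is strictly increasing in $\ell$. A nonzero analytic function has only countably many zeros. Therefore, almost surely, $\mu_\ell(U)\ne U$, and $\mu_\ell(U)\ne\mu_{\ell'}(U)$ for fixed $\ell\ne\ell'$.

(i) Take $\ell=\rho^{1/2}$. Let $\bar X$ and $\bar X_S$ be the averages of the $X_j$ over all $j$ and over $S$. Up to the sign of $\beta$, which is irrelevant, $W=(1-R^2)^{1/2}\epsilon+R\bar X/{\rm sd}(\bar X)$. By exchangeability, for nonempty $S$,
$$
\mathbb E(\bar X\mid D_S)=k_S\bar X_S,\qquad s_S^2=1-R^2k_S,\qquad k_S=\frac{1+\omega^2/J}{1+\omega^2/|S|}.
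$$
The strong law of large numbers given $U$ yields $\bar X\to U$, $|S^*|/J\to p_\ell(U)$ and $\bar X_{S^*}\to\mu_\ell(U)$. Thus
$$
W_{S^*}/s_{S^*}\to\epsilon+R(1-R^2)^{-1/2}\{U-\mu_\ell(U)\}.
$$
The shift is independent of $\epsilon$ and almost surely nonzero, so the coverage is below $1-\alpha$. The shift diverges as $R^2\to1$, so the coverage then tends to zero.

(ii) Let $J=2n$, and index the two groups and their $(\omega,p_\ell,\mu_\ell)$ by $g=1,2$. Let $L$ be the average of the $X_j$ in group 1 minus that in group 2. It has variance $\Omega/n$, where $\Omega=\omega_1^2+\omega_2^2$. Choose $\beta$ so that
$$
W=(1-R^2)^{1/2}\epsilon+R(n/\Omega)^{1/2}L .
$$

Suppose that $S$ contains $n_g\ge1$ members of group $g$. Let $T_g$ be the average of their $X_j$, and put $\nu_g=\omega_g^2/n_g$. By exchangeability, $\mathbb E(L\mid D_S)$ is the projection of $L$ on $(T_1,T_2)$. We have ${\rm cov}(L,T_1)=\omega_1^2/n$ and ${\rm cov}(L,T_2)=-\omega_2^2/n$.

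The variables $T_1-T_2$ and $\bar T=(\nu_2T_1+\nu_1T_2)/(\nu_1+\nu_2)$ are uncorrelated. The first has variance $\nu_1+\nu_2$, and the second has variance at least 1. Thus, uniformly in $S$,
$$
\mathbb E(L\mid D_S)=\frac{\Omega\,(T_1-T_2)}{n(\nu_1+\nu_2)}+O(n^{-1})\,\bar T .
$$
At $S=S^*$, the strong law gives $n_g/n\to p_g(U)$ and $T_g\to\mu_g(U)$. Hence, in probability,
$$
n^{-1/2}W_{S^*}\to-\frac{R\,\Omega^{1/2}\{\mu_1(U)-\mu_2(U)\}}{\omega_1^2/p_1(U)+\omega_2^2/p_2(U)},
$$
which is almost surely nonzero. The coverage tends to zero because $s_{S^*}\le1$. The variable $W_{S^*}$ has mean zero by symmetry, so Fatou's lemma gives the claim on its variance. $\square$

## S4. Proof of the result on stepwise tests

*Proof of Theorem 3.* By the joint convergence in the proof of Proposition 1, we may work in the normal limit with $M_S=D^{\rm T}G_SD$. Ties in the definition of stability have probability zero, and the terms $\Delta_S$ only increase coverage.

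Write $\Sigma=\Psi+\Lambda\Lambda^{\rm T}$, where $\Psi$ is diagonal with entries $1-\|\ell_j\|^2/J$. The largest eigenvalue is bounded, so by passing to subsequences we may assume that it converges. Condition 1 then holds. All remainders below are uniform over stable sets.

*Step 1: an estimating equation.* For a stable $S$, put
$$
b=G_SD,\qquad\theta=\Lambda^{\rm T}b,\qquad e=D-\Lambda\theta .
$$
For $j\in S$, the identity $(\Sigma b)_j=D_j$ gives $e_j=\Psi_{jj}b_j$. For $j\notin S$, we have $b_j=0$ and $e_j=D_j-\mathbb E(D_j\mid D_S)$. The partitioned inverse formula gives
$$
M_S-M_{S\setminus\{j\}}=b_j^2\,{\rm var}(D_j\mid D_{S\setminus\{j\}})\quad(j\in S),\qquad
M_{S\cup\{j\}}-M_S=\frac{e_j^2}{{\rm var}(D_j\mid D_S)}\quad(j\notin S).
$$
The conditional variances are at most 1. Stability therefore implies $|e_j|\ge c\Psi_{jj}$ on $S$ and $|e_j|\le c$ off $S$. For a suitable deterministic $\zeta=O(1/J)$ and all large $J$, it follows that
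$$
h(e_j-\zeta)\le(\Psi b)_j\le h(e_j+\zeta)\qquad(j=1,\dots,J). \tag{S9}
$$

*Step 2: $\theta$ is bounded in probability.* Fix $B$ and suppose that $\|\theta\|>B$. Put
$$
\theta_0=\theta/\|\theta\|,\qquad w=\Psi^{-1}\Lambda\theta_0,\qquad y=B\Lambda\theta_0-\zeta\,{\rm sign}(w)\in\mathcal Y_B .
$$
The entries of $w$ and $\Lambda\theta_0$ have the same signs. By (S9) and the monotonicity of $h$,
$$
\|\theta\|=w^{\rm T}\Psi b\le w^{\rm T}h(D-y).
$$
Apply Lemma S5 to each of the $K$ columns of $\Psi^{-1}\Lambda$. Since $w^{\rm T}y\ge-\zeta\sum_j|w_j|=-O(J^{-1/2})$, we obtain
$$
B<\|\Lambda^{\rm T}\Psi^{-1}h(D)\|+o_{\mathbb P}(1).
$$
The norm on the right does not depend on $B$ or $S$, and is $O_{\mathbb P}(1)$ by (S1). Hence the maximum of $\|\theta\|$ over stable sets is $O_{\mathbb P}(1)$.

*Step 3: the estimator.* Let $w$ now be any deterministic vector of bounded norm. By (S9), $w^{\rm T}\Psi b$ lies between the values of $w^{\rm T}h(D-y)$ at $y=\Lambda\theta\pm\zeta\,{\rm sign}(w)$. Step 2 and Lemma S5 give
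$$
w^{\rm T}\Psi b=w^{\rm T}h(D)-m\,w^{\rm T}\Lambda\Lambda^{\rm T}b+o_{\mathbb P}(1).
$$
Take $w=(\Psi+m\Lambda\Lambda^{\rm T})^{-1}\gamma$, so that $\gamma^{\rm T}b=w^{\rm T}h(D)+o_{\mathbb P}(1)$. Since $\|w-u_m\|=O(1/J)$ and $\|h(D)\|=O_{\mathbb P}(J^{1/2})$,
$$
W_S=W-\gamma^{\rm T}b=W-u_m^{\rm T}h(D)+o_{\mathbb P}(1). \tag{S10}
$$

*Step 4: the standard error.* By Step 2, $\|e-D\|_\infty=O_{\mathbb P}(J^{-1/2})$. With probability tending to one, every stable set therefore agrees with $S^*$ outside
$$
E=\big\{j:\big||D_j|-c\big|\le J^{-1/4}\big\}.
$$
Write $u=u_p$. On this event, both $\|z_S-z_{S^*}\|^2$ and $|u^{\rm T}(P_S-P_{S^*})u|$ are at most $\sum_{j\in E}u_j^2$, whose mean is $O(J^{-1/4})$. By (S3) and (S4),
$$
s_S^2=s_{S^*}^2+o_{\mathbb P}(1). \tag{S11}
$$

*Step 5: conclusion.* Since $m>p$, we have $g_m\le g_p\le1$. Thus $v_m\le v_0$ and $\|a_H\|^2+v_m\le1$.

By (S10) and (S11), Lemma S4 applies with $\pi=m$ to $X=W_S\,s_{S^*}/s_S$, evaluated at a stable set that maximizes $|W_S|/s_S$. This gives the coverage bound. It also applies to $X=W_S$, evaluated at a stable set that maximizes $|W_S|$. This gives the efficiency bound.

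For a leading eigenvector with $\lambda>1$, the set $H$ is eventually empty, as in the proof of Theorem 1, and $v_m\to1-r+rg_m(\lambda)$. The normal limit follows from (S10) and the last part of Lemma S4. $\square$
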